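\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[The limit of MDS for random samples]{On the limit of multidimensional scaling for random samples from closed Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe what classical multidimensional scaling (MDS), with all its coordinates retained, produces from $N$ independent random points of an arbitrary closed Riemannian manifold of dimension $n\ge2$. The eigenvalues of the MDS matrix, divided by $N^{(n-3)/(2n)}$, have a nonrandom limit distribution. For $n\ge3$ the MDS configuration, divided by $N^{(n-3)/(4n)}$ (by $\sqrt{\log N}$ if $n=3$), converges to a system of mutually orthogonal vectors with independent identically distributed lengths. Both limits are nonzero exactly when the cut locus has nonzero rotational curvature somewhere, which is the case for an open dense set of metrics. For $\RP^n$ with $n\ge3$, asymptotically half of the eigenvalues are positive, and the limit distances are independent of the original ones.
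\end{abstract}
\maketitle

\section{Introduction}

In manifold learning one is given the distances between many points of an unknown space and is asked for a picture of that space. The oldest tool for this task is \emph{multidimensional scaling} (MDS). It treats the distances as if they were Euclidean, computes the corresponding Gram matrix, discards its negative eigenvalues and returns the configuration of points which realizes the rest. Euclidean data are reproduced exactly. For the geodesic distance of a closed manifold the output is something else, and one would like to know what. The circle, for instance, is turned into a snowflake curve in a Hilbert space \cite{ABK,KST}. We show that from dimension three on the typical outcome is different: the configuration expands without bound as the sample grows, and its limit shape is a star with orthogonal rays.

\subsection{Asymptotics of MDS for finite samples}

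Let $X$ be a closed connected smooth Riemannian manifold of dimension $n\ge2$ with geodesic distance $d$. Let $\mu$ be a probability measure on $X$ with smooth positive density, and let $x_1,x_2,\dots$ be independent points with law $\mu$. Put
\[
K(x,y):=-\tfrac12d^2(x,y),\qquad S_N:=\bigl(K(x_i,x_j)\bigr)_{i,j\le N},\qquad T_N:=P_NS_NP_N,
\]
where $P_N$ is the orthogonal projector onto the vectors with zero sum. The MDS map $\M_N\colon\{x_1,\dots,x_N\}\to\R^N$ is defined, up to an orthogonal transformation, by
\[
\M_N(x_i)\cdot\M_N(x_j)=(T_N^+)_{ij},
\]
where $T_N^+$ is the positive part of $T_N$.

By a theorem of Koltchinskii and Gin\'e \cite{KG} (see also \cite{VP}), the spectrum of $S_N/N$ converges almost surely in $\ell^2$ to that of the integral operator $\mathcal K$ with kernel $K$ on $L^2(X,\mu)$. Let $T$ be the compression of $\mathcal K$ to functions with zero mean. The positive eigenvalues of $T$ and their eigenfunctions define the infinite MDS map, which describes the limit of each fixed coordinate of $\M_N$ \cite{KST,LM}. For spheres and their products, $T$ is trace class and this map is a snowflake embedding into $\ell^2$ \cite{KST,LM,MS}. Ma and Stepanov \cite{MS} discovered that for $\RP^n$ with odd $n>1$ the operator $T$ is not trace class, and the infinite MDS map puts points at infinite distance from each other. They also proved that $T$ has infinitely many eigenvalues of each sign on every $\RP^n$. The relation between the signatures of $T$ and of $S_N$ is studied in \cite{KMS}.

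These limit theorems see only the extreme eigenvalues of $T_N$. When $T$ is not trace class, the size of $\M_N$ is governed by the other ones. Following questions of Vershik, Bogomolny, Bohigas and Schmit \cite{BBS} studied the whole spectrum of distance matrices of cubes and spheres, heuristically and numerically, and found power laws. Limit laws for kernel matrices are known when the range of the kernel shrinks with $N$ \cite{Bor} and when the dimension grows with $N$ \cite{CS}. Neither regime covers a fixed distance on a fixed manifold.

\subsection{Questions and results}

This leaves two questions.
\begin{itemize}
\item[(Q1)] What do the configurations $\M_N$ look like for large $N$ when there is no limit in $\ell^2$?
\item[(Q2)] Do the eigenvalues of $T_N$ have a limit distribution at some scale, and how many of them are positive?
\end{itemize}
We show that on \emph{every} closed manifold the eigenvalues of $N^{-(n-3)/(2n)}T_N$ have a nonrandom limit distribution $\nu$ (Theorem~\ref{th:law}). For $n\ge3$ and $i\ne j$ we show that
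\[
|\M_N(x_i)-\M_N(x_j)|^2=(r_i+r_j+o(1))\cdot
\begin{cases}\log N,&n=3,\\ N^{(n-3)/(2n)},&n\ge4,\end{cases}
\]
in the sense of joint distributions, where the pairs $(x_i,r_i)$ are independent and identically distributed (Theorem~\ref{th:mds}). The distance $d(x_i,x_j)$ has disappeared from the leading term.

Both limits are nonzero if and only if the cut locus is \emph{curved} in the sense of Definition~\ref{def:curved}. This holds for an open dense set of metrics on every $X$, and then both tails of $\nu$ are of exact order $t^{-2n/(n+3)}$. For $\RP^n$ with $n\ge3$ we prove that $T_N$ has $(\frac12+o(1))N$ eigenvalues of each sign (Theorem~\ref{th:sign}). A sample from $\RP^3$ is sent asymptotically to a regular simplex with squared side $\frac13\log N$ (Theorem~\ref{th:proj}). We do not obtain a closed formula for $\nu$. When the cut locus is not curved, as for spheres, our theorems only say that the limits at these scales vanish.

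The proof replaces $K$, at the scale $N^{-1/n}$ of the sample, by a Fourier integral operator attached to the cut locus. The error is controlled by piecewise polynomial approximation, a method of Birman and Solomyak \cite{BS}. Moments then become integrals indexed by graphs, as in Male's theory of traffics \cite{Male}, and are bounded by a case of the graph sum estimate of Mingo and Speicher \cite{MiSp}. The main step is to prove that all these integrals \emph{converge}, with no symmetry, genericity or analyticity assumption on the metric.

\section{Notation and preliminaries}

Positive constants $c,C$ may change from line to line. We write
\[
s:=\frac{n+3}2,\qquad \alpha:=\frac{2n}{n+3},\qquad \sigma_N:=N^{(n-3)/(2n)}.
\]
To a length scale $h\in[N^{-1/n},1]$ we attach
\begin{equation}\label{eq:Wh}
m:=h^{-n}\mu,\qquad\theta:=Nh^n\ge1,\qquad W_h:=\theta^{-1}h^{(n-3)/2}T_N=\theta^{-1/\alpha}T_N/\sigma_N .
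\end{equation}
Note that $\rank(T_N-S_N)\le2$. For a real symmetric matrix $A$, let $n_\pm(t,A)$ be the number of eigenvalues of $\pm A$ larger than $t$. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_\HS$.

\begin{lemma}\label{lm:pert}
Let $A-A'=L+R$, all four matrices being symmetric. For $t>0$ and $g\in C_c^\infty(\R)$,
\begin{gather*}
n_\pm(2t,A)\le n_\pm(t,A')+\rank L+t^{-2}\|R\|_\HS^2,\\
\|g(A)-g(A')\|_\HS^2\le C_g\bigl(\rank L+\|R\|_\HS^2\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from Weyl's inequalities. The Cayley transforms $U,U'$ of $A,A'$ satisfy $\|U-U'\|_\HS\le2(\rank L)^{1/2}+2\|R\|_\HS$. Moreover $g(A)=\sum_{k\in\mathbb Z}c_kU^k$ with rapidly decreasing $c_k$, and $\|U^k-U'^k\|_\HS\le|k|\,\|U-U'\|_\HS$.
\end{proof}

\subsection{Review on cut loci}\label{sec:cut}

Let $\Sigma\subset X\times X$ be the set of pairs joined by exactly two minimizing geodesics and conjugate along neither. Near such a pair $d=\min(L_1,L_2)$ with smooth length functions $L_1,L_2$. Hence, locally,
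\begin{equation}\label{eq:kink}
K=\text{smooth}+|\Phi|,\qquad\Phi:=\tfrac14(L_2^2-L_1^2),\qquad\Sigma=\{\Phi=0\},
\end{equation}
and the partial differentials $\Phi_x,\Phi_y$ do not vanish.

We use the following known facts, see \cite{MM,MMU}. The functions $d^2(\cdot,y)$ are Lipschitz and semiconcave uniformly in $y$. In charts their Hessians are therefore measures of uniformly bounded mass, which vanish on $\mathcal H^{n-1}$-null sets. The gradient of $d^2(\cdot,y)$ is continuous at every point joined to $y$ by only one minimizing geodesic. The remaining points form a set of zero volume, and $\mathcal H^{n-1}$-almost every one of them satisfies $(x,y)\in\Sigma$.

\begin{definition}\label{def:curved}
The cut locus of $X$ is \emph{curved} if at some point of $\Sigma$
\[
J:=\det\begin{pmatrix}0&\Phi_y\\ \Phi_x&\Phi_{xy}\end{pmatrix}\ne0 .
\]
\end{definition}

The determinant $J$ is the rotational curvature of Phong and Stein \cite{PS}. It is nonzero precisely when the bilinear form $\Phi_{xy}$ is nondegenerate on $\ker\Phi_x\times\ker\Phi_y$. This property does not depend on the defining function of $\Sigma$.

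\begin{lemma}\label{lm:generic}
The metrics with curved cut locus form an open dense set in the $C^\infty$ topology.
\end{lemma}

\begin{proof}
Openness follows from the implicit function theorem, since limits of minimizing geodesics are minimizing. For density, take a metric $g$ and points $x,y$ at maximal distance. They are joined by at least two minimizing geodesics $\gamma_1,\gamma_2$. Let $f_0\ge0$ be a smooth function which vanishes exactly on $\gamma_1\cup\gamma_2$, and to infinite order. For $i=1,2$ let $f_i\ge0$ be supported near the midpoint of $\gamma_i$ and equal to $\beta(t)|z|^2$ in Fermi coordinates $(t,z)$ near $\gamma_i$, where $\beta\ge0$ is a bump function. Consider the metric $(1+\eps_0f_0+\eps_1f_1+\eps_2f_2)g$ with all $\eps_i>0$.

Its only minimizing geodesics from $x$ to $y$ are $\gamma_1$ and $\gamma_2$. The index form of $\gamma_i$ on normal fields $Z$ has increased by $\eps_i\int\beta|Z|^2$. It is now positive definite on fields vanishing at the ends, because a null vector would be a Jacobi field of $g$ vanishing on an interval. Thus $(x,y)\in\Sigma$.

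Use $L_1-L_2$ as the defining function. The kernels of $(L_2)_{xy}$ are the tangent lines of $\gamma_2$ at its ends. They are transversal to $\ker\Phi_x$ and $\ker\Phi_y$, so $(L_2)_{xy}$ is nondegenerate on these hyperplanes. The form $(L_1)_{xy}(v,w)$ is the cross term in the minimum of the index form of $\gamma_1$ over fields with boundary values $v,w$. It is analytic in $\eps_1>0$. As $\eps_1\to\infty$, this minimum increases to the minimum over fields vanishing on $\supp\beta$, which has no cross term. So $J$ is an analytic function of $\eps_1$ which is nonzero for large $\eps_1$, and therefore for some arbitrarily small $\eps_1$.
\end{proof}

\subsection{Review on Fourier integral operators}\label{sec:fio}

Kernels $a(x,y)$ on $X\times X$ may depend on $h$. Unless stated otherwise, they act and are composed with respect to the measure $m$. A \emph{wave kernel} is, up to a term $O(h^\infty)$ in $C^\infty$, a finite sum of kernels given in local coordinates by
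\begin{equation}\label{eq:wave}
\chi(y)\int_{\R^n}e^{i(\varphi(x,\eta)-y\cdot\eta)/h}\,b(x,\eta;h)\,d\eta .
\end{equation}
Here the real phase $\varphi$ is smooth on a bounded open set $U\times V$ with $0\notin\overline V$, and is homogeneous of degree one in $\eta$. The maps $\varphi_\eta(\cdot,\eta)$ are diffeomorphisms of $U$ onto their images, and $\chi\in C_c^\infty$ equals $1$ near these images. The amplitude is supported in a fixed compact subset of $U\times V$, and $b=b_0+O(h)$ in $C^\infty$. The kernel \eqref{eq:wave} is associated with the canonical transformation $(\varphi_\eta,\eta)\mapsto(x,\varphi_x)$.

Wave kernels define the Fourier integral operators of order zero which are associated with homogeneous canonical transformations and localized at frequencies of order $1/h$. We use two standard facts, see \cite[Chapter 25]{Hor} and \cite[Chapter 8]{GS}.
\begin{itemize}
\item[(F1)] Wave kernels define uniformly bounded operators on $L^2(m)$. The class is preserved by multiplication by smooth functions, by $h\partial_x$ and $h\partial_y$, and by composition. Under composition the canonical transformations are composed.
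\item[(F2)] Let $\chi(x,y)$ be a cutoff with $J\ne0$ on $\supp\chi\cap\{\Phi=0\}$. If $\widehat w\in C_c^\infty(\R\setminus\{0\})$, then $h^{(n-1)/2}\chi\,w(\Phi/h)$ is a wave kernel associated with $(y,-\tau\Phi_y)\mapsto(x,\tau\Phi_x)$, where $\Phi(x,y)=0$. The kernel $\chi|\Phi|$, acting with respect to $\mu$, maps $L^2$ boundedly to the Sobolev space $H^s$.
\end{itemize}

Divide $X$ into cells $Q_i$ of diameter at most $h$ with $c\le m(Q_i)\le C$. Let $\|a\|$ be the supremum of the operator norms of the matrices $(a(y_i,z_j))$ over all choices of $y_i,z_i\in Q_i$. Put also
\[
\|a\|_2^2:=h^n\sum_{i,j}\sup_{Q_i\times Q_j}|a|^2,\qquad \|a\|_*:=\int\sup_y|a(x,y)|\,d\mu(x).
\]
Clearly $\sup|a|\le\|a\|$, and the integral of $|a|^2\,dm$ in either variable is at most $C\|a\|^2$. The Sobolev inequality on balls of radius $h$, together with (F1), gives $\|a\|=O(1)$ for wave kernels. It also gives, in local coordinates,
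\begin{equation}\label{eq:sob}
\|a\|_2^2\le Ch^n\sum_{|\gamma|\le2n}\iint|(h\partial)^\gamma a|^2\,dm\,dm .
\end{equation}
Consequently, for wave kernels $a,a'$, an operator $E$ on $L^2(m)$ and a function $e$ acting by multiplication,
\begin{equation}\label{eq:sandwich}
\|a\circ E\circ a'\|_2\le Ch^{n/2}\|E\|_\HS,\qquad\|a\circ e\circ a'\|_2\le C\|e\|_{L^2(\mu)} .
\end{equation}

\section{The squared distance at a small scale}

Call a real kernel $F=F_h$ \emph{$\eps$-small} if for all small $h$ one has $F=F'+F''$ with
\[
\rank F'\le\eps h^{-n},\qquad\|F''\|^2_{L^2(\mu\otimes\mu)}\le\eps h^3,\qquad\sup|F''|=O(h).
\]
If $F$ is symmetric, we may symmetrize $F'$ and $F''$. The matrix $\theta^{-1}h^{(n-3)/2}(F(x_i,x_j))$ is then a sum $L+R$ of symmetric matrices with
\begin{equation}\label{eq:LR}
\rank L\le2\eps h^{-n},\qquad\E\|R\|_\HS^2\le\eps h^{-n}+O(h^{-1}),
\end{equation}
where the last term accounts for the diagonal.

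\begin{proposition}\label{pr:approx}
The kernel $K$ is $C$-small for some $C$. For every $\eps>0$ there is a real symmetric wave kernel $a$ such that $K-h^{(3-n)/2}a$ is $\eps$-small. It is a finite sum of kernels as in {\rm(F2)}, and one can take $a=0$ if the cut locus is not curved.
\end{proposition}

\begin{proof}
By a partition of unity we work in a chart in the variable $x$. Cut it into cubes $Q$ of side $\ell$. Let $\Pi f$ be, on each cube, the affine function with the same mean and the same mean gradient as $f$. Applied to a kernel in the variable $x$, the operator $\Pi$ gives a kernel of rank at most $C\ell^{-n}$. We have
\[
\sup_Q|f-\Pi f|\le C\ell\osc_Q\nabla f,\qquad\|f-\Pi f\|_{L^1(Q)}\le C\ell^2|D^2f|(Q),
\]
the second bound by the Poincar\'e inequality. Multiplying and summing over the cubes gives
\begin{equation}\label{eq:bv}
\|f-\Pi f\|_{L^2}^2\le C\ell^3\int\osc_{B(x,\sqrt n\ell)}\nabla f\;d|D^2f|(x).
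\end{equation}
The Poincar\'e inequality in $L^2$ also gives
\begin{equation}\label{eq:h2}
\|f-\Pi f\|_{L^2}^2\le C\ell^4\|D^2f\|_{L^2}^2 .
\end{equation}
The first claim is \eqref{eq:bv} with $\ell=h$. For the second we discard several terms in turn, each of which can be made as small as we please. Below $\ell=h/\delta$, where $\delta$ is chosen first, so that the rank $C\delta^nh^{-n}$ is small.

\emph{The irregular part of the cut locus.} Take finitely many smooth cutoffs $\chi_j\ge0$, each supported in a neighbourhood where \eqref{eq:kink} holds. Choose them so that $\chi:=\sum\chi_j\le1$, with $\chi=1$ on a given compact set $\Sigma'\subset\Sigma$. Apply \eqref{eq:bv} to $F:=(1-\chi)K$ and let $\ell\to0$. The oscillation tends to zero where the minimizing geodesic is unique. Elsewhere its limit is at most $C(1-\chi)$. By Section~\ref{sec:cut} and dominated convergence,
\[
\limsup_{\ell\to0}\ell^{-3}\|F-\Pi F\|_{L^2}^2\le C\int|D^2K(\cdot,y)|\bigl(\{x:(x,y)\in\Sigma\setminus\Sigma'\}\bigr)\,d\mu(y).
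\]
The right-hand side tends to zero as $\Sigma'$ exhausts $\Sigma$, so $F$ may be discarded. Smooth kernels may be discarded by \eqref{eq:h2}. It remains to treat each of the kernels $\chi_j|\Phi|$.

\emph{High and low frequencies.} Let $\psi\in C_c^\infty(\R)$ be even and equal to $1$ near $0$. For large $\Lambda$ split $|t|=w_0(t)+w(t)+w_\infty(t)$ by the Fourier multipliers
\[
\psi(\Lambda\tau),\qquad\psi(\tau/\Lambda)-\psi(\Lambda\tau),\qquad1-\psi(\tau/\Lambda).
\]
The Fourier transform of $|t|$ is $-2/\tau^2$ away from zero. Hence $w_\infty$ is bounded and $\|w_\infty\|_{L^2}^2=C\Lambda^{-3}$, while $w_0'$ is bounded and $\|w_0''\|_{L^2}^2=C/\Lambda$. By the coarea formula, the squared $L^2$ norm of $\chi_jhw_\infty(\Phi/h)$ is at most $C\Lambda^{-3}h^3$. By \eqref{eq:h2}, the squared error in approximating $\chi_jhw_0(\Phi/h)$ is at most $C\delta^{-4}\Lambda^{-1}h^3+O(h^4)$. Both terms may be discarded for large $\Lambda$, which we now fix.

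\emph{The flat part.} Write $\chi_j=\chi_j'+\chi_j''$, where $|J|\ge\lambda$ on $\supp\chi_j'$ and $|J|\le2\lambda$ on $\supp\chi_j''$. Consider the compact set
\[
\Gamma:=\{(x,\tau\Phi_x(x,y)):(x,y)\in\supp\chi_j'',\ \Phi(x,y)=0,\ \tau\in\supp\widehat w\}.
\]
For fixed $x$, the map $(\tau,y)\mapsto\tau\Phi_x$ on $\R\times\{\Phi(x,\cdot)=0\}$ has Jacobian $|\tau|^{n-1}|J|/|\Phi_y|$. So $\Gamma$ has a neighbourhood $\Gamma'$ of volume at most $C\lambda$.

Use a smooth partition of unity in $x$, subordinate to small cubes $Q$ with bounded overlap and independent of $h$. Choose finite unions of cubes $V_Q$, containing $\{\xi:(x,\xi)\in\Gamma,\ x\in \overline Q\}$ in their interiors, with $Q\times V_Q\subset\Gamma'$. Expand each piece of $\chi_j''hw(\Phi/h)$ in a Fourier series in $x\in Q$. By nonstationary phase in $(x,\tau)$, the frequencies outside $h^{-1}V_Q$ contribute $O(h^\infty)$ uniformly. The total number of the other frequencies is at most $C\lambda h^{-n}$. So this term may be discarded for small $\lambda$.

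We let $a$ be the symmetrization of $h^{(n-1)/2}\sum_j\chi_j'w(\Phi/h)$. If the cut locus is not curved, then $\supp\chi_j'$ misses $\Sigma$ and $a=O(h^\infty)$.
\end{proof}

\begin{lemma}\label{lm:count}
For all $N$ and $t>0$,
\begin{equation}\label{eq:tail}
\E\,n_\pm(t,T_N/\sigma_N)\le CNt^{-\alpha}.
\end{equation}
If the cut locus is curved, there is $c>0$ such that for all small $h$ and all $\theta\ge1$,
\begin{equation}\label{eq:lower}
\E\,n_\pm(c,W_h)\ge ch^{-n}.
\end{equation}
\end{lemma}

\begin{proof}
Proposition~\ref{pr:approx}, \eqref{eq:LR} and Lemma~\ref{lm:pert} give $\E\,n_\pm(2,W_h)\le Ch^{-n}$. By \eqref{eq:Wh} this is \eqref{eq:tail} for $2\le t\le2N/\sigma_N$. Smaller $t$ are trivial, and larger $t$ are covered by $\|T_N\|_\HS\le CN$.

Now take a point of $\Sigma$ with $J\ne0$ and a small neighbourhood $U'\times V$ of it. We may assume that $U'$ and $V$ are disjoint and that $K$ is smooth near the closures of $U'\times U'$ and $V\times V$. Choose coordinates on $U'$ in which $\mu$ is the Lebesgue measure and $\partial_{x^1}\Phi\ne0$. Let $U\Subset U'$ be a smaller neighbourhood. Fix an integer $k\ge s$, let $\Delta^k$ be the $k$-th difference with step $h$ in the coordinate $x^1$, and put
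\[
f:=h^{(n-3)/2}\mathbf 1_{U\times V}\Delta^kK,\qquad G:=\theta^{-1}(f(x_i,x_j)).
\]
In the layer $|\Phi|\le Ch$ we have
\[
\Delta^kK=h\sum_{j=0}^k(-1)^{k-j}\binom kj\bigl|\Phi/h+j\partial_{x^1}\Phi\bigr|+O(h^2),
\]
and outside it $\Delta^kK=O(h^k)$. So $f$ is bounded, the integral of $f^2\,dm$ in either variable is bounded, and $\iint f^2\,dm\,dm\ge ch^{-n}$. Since $\Delta^k\colon H^s\to L^2$ has norm $O(h^s)$, (F2) shows that $f$ is uniformly bounded as an operator on $L^2(m)$. Expanding traces, we get for the singular values $s_1\ge s_2\ge\dots$ of $G$
\[
\E\sum s_j^2\ge ch^{-n},\qquad\E\sum s_j^4\le Ch^{-n}.
\]
The first claim of Proposition~\ref{pr:approx}, used at the scale $\delta h$, gives $\E\sum_{j>r}s_j^2\le C\delta^3h^{-n}$ with $r=C(\delta h)^{-n}$. Fix $\delta$ so small that $\E\sum_{j\le r}s_j^2\ge ch^{-n}/2$. Since
\[
\sum_{j\le r}s_j^2\le rt^2+\#\{s_j>t\}^{1/2}\Bigl(\sum s_j^4\Bigr)^{1/2},
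\]
we get $\E\,\#\{s_j>t\}\ge ch^{-n}$ for a small fixed $t$.

Let $W:=\theta^{-1}h^{(n-3)/2}S_N$. The matrix $G$ is a fixed linear combination of $k+1$ matrices. Translations preserve $\mu$, so each of them is distributed, apart from zero rows and columns, as the block of $W$ with rows in a translate of $U$ and columns in $V$. By Weyl's inequalities the $U'\times V$ block of $W$ has on average at least $ch^{-n}$ singular values above $c$. The $U'\times U'$ and $V\times V$ blocks come from kernels which are $\eps$-small for every $\eps$. By Lemma~\ref{lm:pert}, the principal submatrix on $U'\cup V$ has on average at least $ch^{-n}$ eigenvalues above $c$, and at least $ch^{-n}$ below $-c$. Interlacing gives \eqref{eq:lower}.
\end{proof}

\section{Convergence of diagrams}

A \emph{diagram} is a closed walk $v_0,v_1,\dots,v_p=v_0$ which visits all elements of a finite set $\mathcal V$, together with kernels $a_1,\dots,a_p$. Its value is
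\[
I:=h^n\int_{X^{\mathcal V}}\prod_{l=1}^pa_l(z_{v_{l-1}},z_{v_l})\prod_{v\in\mathcal V}dm(z_v).
\]
We regard the steps as the edges of a graph, with loops and multiple edges allowed. Every nonempty proper subset of $\mathcal V$ is joined to its complement by a positive even number of edges. The diagram is \emph{irreducible} if this number is never two.

\begin{lemma}\label{lm:graph}
\begin{itemize}
\item[(i)] $|I|\le C^p\prod\|a_l\|$, and any one factor $\|a_l\|$ may be replaced by $\|a_l\|_2$.
\item[(ii)] Take an open walk of $p$ steps whose ends are not visited in between, and integrate out the other vertices. The resulting kernel has norm at most $C^p\prod\|a_l\|$.
\item[(iii)] If the diagram is irreducible, any one factor in {\rm(i)} may be replaced by $\|a_l\|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
For each vertex choose independently one random point in every cell, according to the normalized measure of the cell. The integral becomes the expectation of a sum over assignments of cells to vertices. Its terms are products of weights $m(Q_i)$ and of entries of matrices $A_l$, where $A_l$ has operator norm at most $\|a_l\|$ and $\|A_l\|_\HS\le h^{-n/2}\|a_l\|_2$. Two consecutive visits of a vertex must receive the same cell. We impose each such condition by the identity $\delta_{ij}=\E\,\epsilon_i\epsilon_j$, with new independent random signs. Then
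\[
I=h^n\,\E\tr(A_1D_1\cdots A_pD_p)
\]
with diagonal matrices $D_l$ of norm at most $C$ and size at most $Ch^{-n}$. This proves (i). The same representation without the trace proves (ii).

For (iii), remove the edge $l$. Any partition of $\mathcal V$ into $k\ge2$ parts is still crossed by at least $2k-1$ edges. By the theorem of Tutte and Nash-Williams \cite{Tut,NW}, a graph in which every such partition is crossed by at least $2(k-1)$ edges has two edge-disjoint spanning trees. Bound $|a_l|$ by $\sup_y|a_l(z_{v_{l-1}},y)|$, and the other edges outside the trees by their suprema. Fix $z_{v_{l-1}}$ and apply the Cauchy--Schwarz inequality to the products over the two trees. Each squared product can then be integrated from the leaves to the root $v_{l-1}$.
\end{proof}

A \emph{point kernel} is a kernel \eqref{eq:wave} with $b=b_0$ and $\varphi(x,\eta)=\kappa(x)\cdot\eta$, where $\kappa$ is a diffeomorphism between open subsets of $X$. It equals $\chi(y)k(x,(y-\kappa(x))/h)$, where $k$ is smooth, compactly supported in the first variable and of Schwartz class in the second. The next lemma says that a wave kernel consists of point kernels and of a part which is spread thinly.

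\begin{lemma}\label{lm:split}
For every wave kernel $a$ and $\eps>0$ one can write $a=\sum_jp_j+q+r$ with finitely many point kernels $p_j$ and
\[
\limsup_{h\to0}\|q\|_*\le\eps,\qquad\limsup_{h\to0}\|r\|_2\le\eps .
\]
In particular, $a(x,x)$ converges in $L^2(\mu)$ as $h\to0$.
\end{lemma}

\begin{proof}
We may assume that $a$ is given by \eqref{eq:wave} with $b=b_0$. For $x\in U$, call $y$ an \emph{atom} if $\{\eta\in V:\varphi_\eta(x,\eta)=y\}$ has positive measure. Take independent uniform points $\eta_1,\eta_2,\dots$ of $V$ and put $\kappa_j:=\varphi_\eta(\cdot,\eta_j)$. For each $x$, almost surely all its atoms are among the points $\kappa_j(x)$. By the Fubini theorem we can fix a sequence for which this holds for almost every $x$.

Let $Z_j$ be the set of $(x,\eta)$ for which $j$ is the first index with $\varphi_\eta(x,\eta)=\kappa_j(x)$. By Euler's identity, $\varphi=\kappa_j(x)\cdot\eta$ on $Z_j$. Choose finitely many compact sets $Z_j'\subset Z_j$ such that $Z:=\bigcup Z_j\setminus\bigcup Z_j'$ has small volume. Then choose cutoffs $0\le\psi_j\le1$ with disjoint supports, equal to $1$ on $Z_j'$. Let $p_j$ have phase $\kappa_j(x)\cdot\eta$ and amplitude $\psi_jb$. Let $q$ have phase $\varphi$ and amplitude $(1-\sum\psi_j)b$.

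The remainder $r$ is the sum of the kernels
\[
r_j=\chi(y)\int e^{-iy\cdot\eta/h}\bigl(e^{i\varphi/h}-e^{i\kappa_j\cdot\eta/h}\bigr)\psi_jb\,d\eta .
\]
The two phases agree on $Z_j'$, so their gradients agree almost everywhere on $Z_j'$. By \eqref{eq:sob} and the Plancherel theorem in $y$, the upper limit of $\|r_j\|_2^2$ is at most a constant times the volume of $\supp\psi_j\setminus Z_j'$. The constant does not depend on $\psi_j$, and the volume can be made arbitrarily small.

To estimate $q$, fix a typical $x$ and sequences $h\to0$, $y\to y_0$. By nonstationary phase, the part of the integral where $|\varphi_\eta(x,\eta)-y_0|\ge\delta$, cut off smoothly, tends to zero. Letting $\delta\to0$, we bound $\limsup|q(x,y)|$ by the integral of the modulus of the amplitude over $\{\eta:\varphi_\eta(x,\eta)=y_0\}$. This integral vanishes unless $y_0$ is an atom. In that case it is at most $C|\{\eta:(x,\eta)\in Z\}|$. Since $q$ is uniformly bounded, Fatou's lemma gives $\limsup\|q\|_*\le C|Z|$.

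Finally, $p_j(x,x)$ converges pointwise, while $q(x,x)$ and $r(x,x)$ are small in $L^1(\mu)$. So the uniformly bounded functions $a(x,x)$ converge in $L^1$, and hence in $L^2$.
\end{proof}

\begin{proposition}\label{pr:diagram}
The value of every diagram made of wave kernels converges as $h\to0$.
\end{proposition}

\begin{proof}
We use induction on $|\mathcal V|$. It suffices to approximate $I$, up to an arbitrarily small error in the upper limit, by convergent quantities.

If the diagram is irreducible, let $\mathcal S:=\mathcal V$. Otherwise let $\mathcal S$ be a minimal set of vertices joined to its complement by two edges. The walk then enters $\mathcal S$ once, at a vertex $v'$, and leaves it once, at a vertex $v''$. Replace the part of the walk from $v''$ back to $v'$ by a single edge, whose kernel has bounded norm by Lemma~\ref{lm:graph}(ii). The resulting diagram on $\mathcal S$ has the same value. It is irreducible: in a cut with two edges, a side which does not contain both $v'$ and $v''$ would contradict the minimality of $\mathcal S$.

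Apply Lemma~\ref{lm:split} to the original edges inside $\mathcal S$, one after another, choosing each $\eps$ after the previous decompositions are fixed. The terms containing $r$ or $q$ are small by Lemma~\ref{lm:graph}(i) and (iii). So we may assume that all these edges carry point kernels.

These edges form a connected graph on $\mathcal S$. Choose a spanning tree with root $v'$ (any root if $\mathcal S=\mathcal V$), and write $x=z_{v'}$. Composing the maps $\kappa^{\pm1}$ along the tree gives partially defined diffeomorphisms $\kappa_v$, $v\in\mathcal S$. Up to an error $O(h^\infty)$ we may keep $x$ in a compact subset of their common domain and substitute
\[
z_v=\exp_{\kappa_v(x)}(hu_v),\qquad u_{v'}=0 .
\]
The density of $m$ in the variable $u_v$ converges boundedly. The tree edges bound the integrand by $C_l\prod(1+|u_v|)^{-l}$ for every $l$. Consider any edge from $v$ to $w$, with data $\kappa,k$. Its factor tends to $k(\kappa_v(x),u_w-d\kappa\,u_v)$ if $\kappa(\kappa_v(x))=\kappa_w(x)$, and to zero otherwise. Hence dominated convergence applies to the integration in any of the variables $u_v$. If $\mathcal S=\mathcal V$, this finishes the proof.

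Otherwise let $a$ and $a'$ be the kernels on the edges entering and leaving $\mathcal S$. Integrating out $\mathcal S$ replaces this part of the walk by one edge with kernel $a\circ E\circ a'$. There are two cases.

If $v'=v''$, then $E$ is multiplication by a function which converges pointwise and boundedly. We approximate its limit in $L^2(\mu)$ by a smooth function $E'$.

If $v'\ne v''$, then $E$ is a kernel, and $E(x,\exp_{\kappa_{v''}(x)}(hu))$ converges in $L^2(dx\,du)$. Amplitudes compactly supported away from $\eta=0$ are dense in $L^2(dx\,d\eta)$. So there is a finite sum $E'$ of point kernels with the map $\kappa_{v''}$ for which $\limsup h^{n/2}\|E-E'\|_\HS$ is as small as we wish.

In both cases \eqref{eq:sandwich} and Lemma~\ref{lm:graph}(i) allow us to replace $E$ by $E'$. By (F1), $a\circ E'\circ a'$ is a wave kernel, and the new diagram has fewer vertices.
\end{proof}

\section{The MDS maps for closed Riemannian manifolds}

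Both main theorems follow from a statement on diagonal entries of functions of $W_h$.

\begin{proposition}\label{pr:local}
Let $f=g^2$ with real $g\in C_c^\infty(\R\setminus\{0\})$, and put $Y_i:=\theta f(W_h)_{ii}$.
\begin{itemize}
\item[(i)] If $\theta=1$ and $N\to\infty$, then $\frac1N\sum_i\delta_{(x_i,Y_i)}$ converges weakly, in probability, to a nonrandom measure.
\item[(ii)] There is $\rho_f\in L^1(\mu)$ such that $\E|Y_1-\rho_f(x_1)|\to0$ whenever $h\to0$ and $\theta\to\infty$.
\end{itemize}
If the cut locus is not curved, then $\E Y_1\to0$ in both cases.
\end{proposition}

\begin{proof}
Take $a$ from Proposition~\ref{pr:approx}. Put $A:=\theta^{-1}(a(x_i,x_j))$ and $Y_i':=\theta f(A)_{ii}$. We have $Y_i=\theta|g(W_h)e_i|^2$, where $e_i$ is the $i$-th coordinate vector. Exchangeability, \eqref{eq:LR} and Lemma~\ref{lm:pert} give
\[
\E\bigl(\sqrt{Y_1}-\sqrt{Y_1'}\bigr)^2\le h^n\,\E\|g(W_h)-g(A)\|_\HS^2\le C_g\eps+o(1).
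\]
By \eqref{eq:tail}, $\E Y_1\le C_g$. Hence $\limsup\E|Y_1-Y_1'|\le C_g\sqrt\eps$. This proves the last claim. It also reduces (i) and (ii) to the same statements for $Y_i'$, because the corresponding limits form a Cauchy family as $\eps\to0$.

Let $\phi\in C^\infty(X)$ and $p_1,\dots,p_L\ge1$, with $p=\sum p_l$. Expand the matrix powers and group the indices by their pattern of coincidences. This gives
\begin{equation}\label{eq:moments}
\E\Bigl[\phi(x_1)\prod_{l=1}^L\theta(A^{p_l})_{11}\Bigr]=\sum_{\pi}\frac{(N-1)\cdots(N-v+1)}{N^{v-1}}\;\theta^{\,v-1+L-p}\,I_\pi .
\end{equation}
Here $\pi$ runs over the ways of identifying vertices in a bouquet of $L$ cycles of lengths $p_l$, and $v\le p-L+1$ is the resulting number of vertices. The diagram $I_\pi$ has the kernel $a$ on every edge, with $\phi$ absorbed into the first one. By Proposition~\ref{pr:diagram}, \eqref{eq:moments} converges in both regimes. By Lemma~\ref{lm:graph} it is bounded by $C^pB_p$, where $B_p$ is the number of partitions of a set of $p$ elements.

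The function $\sum B_pz^p/p!=\exp(e^z-1)$ is entire. So we may sum power series and obtain convergence of the mixed moments of the variables
\[
Y_1(t):=\theta(A^2e^{itA})_{11},\qquad t\in\R.
\]
They satisfy $|Y_1(t)|\le Y_1(0)$. Moreover $f(\lambda)=\lambda^2\int e^{it\lambda}w(t)\,dt$ with a Schwartz function $w$. By dominated convergence, $\E[\phi(x_1)(Y_1')^L]$ converges for every $L$.

Let $\theta=1$. In the same expansion with two bouquets, rooted at $1$ and $2$, every pattern which joins the bouquets carries an extra factor $1/N$. Therefore the variance of $\frac1N\sum_i\phi(x_i)(Y_i')^L$ tends to zero. Since $0\le Y_i'\le\sup f$, this proves (i).

Let $\theta\to\infty$. Only the pattern without identifications survives in \eqref{eq:moments}. Its limit is $\int\phi\prod\rho_{p_l}\,d\mu$, where $\rho_p$ is the $L^2$ limit of the diagonal of the $p$-fold composition of $a$, given by Lemma~\ref{lm:split}. Taking $L=1,2$ and approximating $\rho_p$ by smooth $\phi$, we get
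\[
\E|\theta(A^p)_{11}-\rho_p(x_1)|^2\to0 .
\]
Summing the series and integrating in $t$ as before proves (ii).
\end{proof}

We can now answer the first part of (Q2).

\begin{theorem}\label{th:law}
Let $X$ be a closed connected Riemannian manifold of dimension $n\ge2$. Almost surely, the empirical distribution of the eigenvalues of $N^{-(n-3)/(2n)}T_N$ converges weakly to a nonrandom probability measure $\nu$. If the cut locus is not curved, then $\nu=\delta_0$. If it is curved, then for all large $t$ and both signs
\[
ct^{-2n/(n+3)}\le\nu(\{\lambda:\pm\lambda\ge t\})\le Ct^{-2n/(n+3)} .
\]
\end{theorem}

\begin{proof}
Denote the empirical distribution by $\nu_N$. By Proposition~\ref{pr:local}(i), $\E\int f\,d\nu_N$ converges for $f=g^2$. Such functions span $C_c^\infty(\R\setminus\{0\})$. The probability measures $\E\nu_N$ are tight by \eqref{eq:tail}, so they converge weakly to some $\nu$.

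Changing one sample point changes $T_N$ by a matrix of bounded rank, and hence changes the distribution function of $\nu_N$ by $O(1/N)$. The bounded differences inequality and the Borel--Cantelli lemma give almost sure convergence. The case of a cut locus which is not curved is contained in Proposition~\ref{pr:local}. The tail bounds follow from \eqref{eq:tail} and from \eqref{eq:lower}, used with an arbitrary fixed $\theta\ge1$.
\end{proof}

We turn to (Q1). For $n=2$, integrating \eqref{eq:tail} up to $t=CN/\sigma_N$ shows that $\E|\M_N(x_1)|^2$ stays bounded. In higher dimensions we have the following result.

\begin{theorem}\label{th:mds}
Let $X$ be a closed connected Riemannian manifold of dimension $n\ge3$. Put $\omega_N:=\log N$ if $n=3$ and $\omega_N:=N^{(n-3)/(2n)}$ if $n\ge4$. Let $r_i^N:=|\M_N(x_i)|^2/\omega_N$.
\begin{itemize}
\item[(i)] The measures $\frac1N\sum_i\delta_{(x_i,r_i^N)}$ converge in probability, in the Kantorovich distance $W_1$, to a nonrandom measure $\varpi$ on $X\times[0,\infty)$.
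\item[(ii)] Let $(y_i,r_i)$ be independent with law $\varpi$. For every fixed $k$,
\[
\Bigl((x_i)_{i\le k},\Bigl(\frac{|\M_N(x_i)-\M_N(x_j)|^2}{\omega_N}\Bigr)_{i<j\le k}\Bigr)\longrightarrow\bigl((y_i)_{i\le k},(r_i+r_j)_{i<j\le k}\bigr)
\]
in distribution.
\item[(iii)] If $n\ge4$, then $\int r\,d\varpi=\int\lambda_+\,d\nu$. If $n=3$, there is a function $\rho\in L^1(\mu)$ such that $\E|r_1^N-\rho(x_1)|\to0$.
\item[(iv)] $\int r\,d\varpi>0$ if and only if the cut locus is curved. In particular, this holds for an open dense set of metrics.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n\ge4$, so that $\alpha>1$, and take $\theta=1$. Given $\eps>0$, choose $f$ as in Proposition~\ref{pr:local} with
\[
0\le\lambda_+-f(\lambda)\le\eps+\lambda\mathbf 1_{\lambda>1/\eps}.
\]
By \eqref{eq:tail}, $\E|r_1^N-Y_1|\le\eps+C\eps^{\alpha-1}$ uniformly in $N$. So (i) and (iii) follow from Proposition~\ref{pr:local}(i) and the completeness of the distance $W_1$. Claim (iv) follows from Theorem~\ref{th:law} and Lemma~\ref{lm:generic}.

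Let $n=3$, so that $\alpha=1$ and $W_h=T_N/\theta$. Choose $f=g^2$ supported in $(0,\infty)$ with $\int_0^\infty f(1/t)\,dt=1$. Then $\lambda_+=\int_0^\infty f(\lambda/\theta)\,d\theta$, and therefore
\[
|\M_N(x_1)|^2=\int_0^\infty\theta f(T_N/\theta)_{11}\,\frac{d\theta}\theta .
\]
The quantity $\theta f(T_N/\theta)_{11}$ is at most $C\theta$, vanishes for $\theta>CN$, and has bounded expectation by \eqref{eq:tail}. For fixed $\theta_0$, the values of $\theta$ outside $[\theta_0,N/\theta_0]$ thus contribute $O(1)$ in expectation. Inside this interval the quantity is uniformly close to $\rho_f(x_1)$ in $L^1$ if $\theta_0$ is large, by Proposition~\ref{pr:local}(ii). This proves (iii) with $\rho=\rho_f$. Claim (i) follows from the law of large numbers. If the cut locus is not curved, then $\rho_f=0$. If it is curved, then \eqref{eq:lower} gives
\[
\E\tr T_N^+=\int_0^\infty\E\,n_+(t,T_N)\,dt\ge cN\log N,
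\]
and so $\rho\ne0$.

Finally, in every dimension,
\[
\E\bigl(\M_N(x_1)\cdot\M_N(x_2)\bigr)^2\le\frac{\E\|S_N\|_\HS^2}{N(N-1)}\le C,
\]
while $\omega_N\to\infty$. By (i) and exchangeability, the pairs $(x_i,r_i^N)$, $i\le k$, converge jointly in law to independent pairs with law $\varpi$. This proves (ii).
\end{proof}

\section{MDS for projective spaces}

Let $X=\RP^n$, $n\ge3$, with the distance $\arccos|x\cdot y|$ and the normalized volume measure. The kernel $K$ is smooth outside $\Sigma=\{x\cdot y=0\}$, and \eqref{eq:kink} holds with $\Phi=\frac\pi2\arcsin(x\cdot y)$. On $\ker\Phi_x\times\ker\Phi_y$ the form $\Phi_{xy}$ is a multiple of the scalar product of $\{x,y\}^\perp$. So $J\ne0$ everywhere on $\Sigma$. The canonical transformation in (F2) is
\[
\iota(x,\xi)=(\xi/|\xi|,-|\xi|x),
\]
which is an involution of $T^*\RP^n\setminus0$.

\subsection{Signature of $T_N$}

\begin{lemma}\label{lm:sym}
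For $\RP^n$ the measure $\nu$ is symmetric.
\end{lemma}

\begin{proof}
Call a wave kernel odd or even if it is associated with $\iota$ or with the identity, respectively. The kernel $a$ of Proposition~\ref{pr:approx} is odd. An odd kernel has no atoms in the sense of Lemma~\ref{lm:split}, because the level sets of $\xi\mapsto\xi/|\xi|$ are null. So its decomposition contains no point kernels. An even kernel gives only point kernels with $\kappa=\mathrm{id}$.

In the proof of Proposition~\ref{pr:diagram}, the limit is therefore zero unless all edges inside $\mathcal S$ are even. If they are, the reduction preserves the parity of the number of odd edges. By induction, a diagram with an odd number of odd edges has limit zero. Hence $\E(A^p)_{11}\to0$ for odd $p$. By the proof of Proposition~\ref{pr:local}, the limit of $\E Y_1$ does not change when $f(\lambda)$ is replaced by $f(-\lambda)$.
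\end{proof}

To count signs we must exclude an atom at the origin. If there were one, a new row of $S_N$ would often be nearly orthogonal to the approximate kernel of $S_N$. We show that the row depends too roughly on the new point for this to happen.

\begin{lemma}\label{lm:atom}
For $\RP^n$ with $n\ge3$, we have $\nu(\{0\})=0$.
\end{lemma}

\begin{proof}
Suppose $p:=\nu(\{0\})>0$. Let $h=N^{-1/n}$ and $\eta>0$, and put
\[
W:=S_N/\sigma_N,\qquad R:=\eta^2(W^2+\eta^2)^{-1},\qquad u(x):=\sigma_N^{-1}(K(x,x_j))_{j\le N}.
\]
By Theorem~\ref{th:law}, $\liminf\E R_{11}\ge p$. Add an independent uniform point $x$ to the sample. By the Schur complement formula for the resolvent at $i\eta$, the diagonal entry of the enlarged matrix $R$ at $x$ is at most $\eta^2/(\eta^2+Ru(x)\cdot u(x))$. So the random set $Z:=\{x:Ru(x)\cdot u(x)\le\eta\}$ satisfies
\begin{equation}\label{eq:Z}
\liminf_{N\to\infty}\E\mu(Z)\ge p-\eta .
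\end{equation}

Let $g_t$ be a nontrivial one-parameter group of rotations. Fix integers $L>k\ge s$ and a set $\mathcal J\subset\{1,\dots,L\}$ of $k+1$ elements. Choose numbers $c_i$, $i\in\mathcal J$, not all zero, with $\sum c_ii^l=0$ for $0\le l<k$. For $\ell=\eps h$, $0<\eps<1$, define
\[
F(x,y):=\sum_{i\in\mathcal J}c_iK(g_{i\ell}x,y),\qquad f_j(x):=\sigma_N^{-1}F(x,x_j),\qquad v(x):=(f_j(x))_{j\le N}.
\]
As in the proof of Lemma~\ref{lm:count}, we have $|F|\le C\ell$, the integral of $F^2\,d\mu$ in either variable is at most $C\ell^3$, and $F$ has norm at most $C\ell^s$ as an operator on $L^2(\mu)$. Moreover
\[
\int F(x,y)^2\,d\mu(y)=(\gamma(x)+o(1))\ell^3,
\]
where $\gamma(x)>0$ unless $x$ is fixed by the group. Split $Rv\cdot v=D_1+D_2$, with
\[
D_1:=\sum_jR_{jj}f_j^2,\qquad D_2:=\sum_{j\ne l}R_{jl}f_jf_l .
\]

\emph{The diagonal part.} By rotation invariance, $\E(R_{jj}\mid x_j)$ is constant. Hence $\liminf\E D_1(x)\ge p\gamma(x)\eps^3$. Changing one sample point changes $R$ by a matrix of rank at most four and norm at most one. Since $f_j^2\le Ch^{n-1}$, it changes $D_1(x)$ by $O(h^{n-1})$. By the Efron--Stein inequality, the variance of $D_1(x)$ is $O(Nh^{2n-2})=O(h^{n-2})$, which tends to zero.

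\emph{The off-diagonal part.} Here operators act on $L^2(\mu)$, and $\|\cdot\|_{\rm op}$ is their norm. Since $\|R\|_\HS^2\le N$,
\[
\|D_2\|_{L^2(\mu)}^2\le N\|\mathcal G\|_{\rm op},\qquad\mathcal G:=\sum_{j\ne l}(f_jf_l)\otimes(f_jf_l).
\]
For $I\subset\{1,\dots,N\}$ put $H_I:=\sum_{j\in I}f_j\otimes f_j$, and let $H:=N\E f_1\otimes f_1=h^{-3}FF^*$. Then $\mathcal G$ is four times the average of $H_I\odot H_{I^c}$ over all $I$, where $\odot$ is the pointwise product of kernels.

We use the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tro}: independent positive semidefinite $D\times D$ matrices $B_j$ of norm at most $b$ satisfy
\[
\E\Bigl\|\sum B_j\Bigr\|_{\rm op}\le2\Bigl\|\sum\E B_j\Bigr\|_{\rm op}+b\log D.
\]
The $f_j$ are uniformly Lipschitz. At the cost of an error $O(N^{-2})$ we may make them constant on $N^C$ small cells, so that $\log D=O(\log N)$.

We have $\|H\|_{\rm op}\le C\eps^{n+3}h^n$ and $\|f_j\|_{L^2}^2\le Ch^n$, so $\E\|H_{I^c}\|_{\rm op}\le Ch^n\log N$. Now apply the inequality to $\sum_{j\in I}f_jH_{I^c}f_j$, conditionally on the points in $I^c$, and then to $\sum_{l\in I^c}f_lHf_l$. Since $f_j^2\le Ch^{n-1}$, we obtain
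\[
\E\|H_I\odot H_{I^c}\|_{\rm op}\le4\|H\odot H\|_{\rm op}+Ch^{2n-1}\log^2N .
\]
By the Schur test,
\[
\|H\odot H\|_{\rm op}\le\sup_x\int H(x,y)^2\,d\mu(y)\le\|H\|_{\rm op}\sup_xH(x,x)\le C\eps^{n+6}h^n .
\]
Therefore $\limsup\E\|D_2\|_{L^2}^2\le C\eps^{n+6}$.

\emph{Conclusion.} For a uniform point $x$ independent of the sample, the two estimates give
\[
\limsup_{N\to\infty}\mathbb P\bigl(Rv(x)\cdot v(x)<\eps^4\bigr)\le\mu\{p\gamma\le4\eps\}+C\eps^{n-2}.
\]
The right-hand side does not depend on $\eta$ and tends to zero with $\eps$. On the other hand, $v(x)=\sum c_iu(g_{i\ell}x)$. If $g_{i\ell}x\in Z$ for all $i\in\mathcal J$, then $Rv\cdot v\le C\eta$, which is less than $\eps^4$ for small $\eta$.

Apply this to all sets $\mathcal J$. Outside an event whose limiting probability tends to zero with $\eps$, at most $k$ of the $L$ points $g_{i\ell}x$ lie in $Z$. Each of these points is uniformly distributed. Letting $\eta\to0$ and then $\eps\to0$ in \eqref{eq:Z}, we get $p\le k/L$. This is false for large $L$.
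\end{proof}

Theorem~\ref{th:law} and Lemmas~\ref{lm:sym} and~\ref{lm:atom} give the following quantitative counterpart, for finite samples, of the signature theorem of \cite{MS}.

\begin{theorem}\label{th:sign}
For $\RP^n$ with $n\ge3$, almost surely $T_N$ has $(\frac12+o(1))N$ positive and $(\frac12+o(1))N$ negative eigenvalues. In particular, the MDS configuration spans a space of dimension $(\frac12+o(1))N$.
\end{theorem}

\subsection{Asymptotics of the MDS maps}

\begin{theorem}\label{th:proj}
For $\RP^3$,
\[
\frac{|\M_N(x_1)-\M_N(x_2)|^2}{\log N}\longrightarrow\frac13\quad\text{in probability}.
\]
For $\RP^n$ with $n\ge4$ one has $\varpi=\mu\otimes\varrho$, where $\varrho$ is a probability measure on $(0,\infty)$. Thus the MDS distances are of exact order $N^{(n-3)/(4n)}$ in probability, and after rescaling they are asymptotically independent of the original distances.
\end{theorem}

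\begin{proof}
The measure $\varpi$ is invariant under rotations of the first factor. So $\varpi=\mu\otimes\varrho$ for all $n\ge3$.

Let $n\ge4$ and $W:=T_N/\sigma_N$. Then $|W|_{11}=2r_1^N-W_{11}$, and $W_{11}\to0$ uniformly. If $r_1^N<\eta^2$, the spectral measure of $W$ at $e_1$ gives mass at least $1-2\eta-o(1)$ to $[-\eta,\eta]$. Hence $(1-2\eta)\varrho([0,\eta^2))\le\nu([-\eta,\eta])$. By Lemma~\ref{lm:atom}, $\varrho(\{0\})=0$.

Let $n=3$. The function $\rho=\rho_f$ of Theorem~\ref{th:mds} is constant. In Proposition~\ref{pr:local}(ii) we may let $N$ grow arbitrarily fast compared with $1/h$. By \cite{KG} this gives
\[
\rho=\lim_{h\to0}h^3\tr f(h^{-3}\mathcal K).
\]
The spherical harmonics of degree $2j\ge2$ form an eigenspace of $\mathcal K$ of dimension $(2j+1)^2$. By the Funk--Hecke formula its eigenvalue is
\[
-\frac2{\pi(2j+1)}\int_0^{\pi/2}t^2\sin((2j+1)t)\sin t\,dt=\frac{(-1)^{j+1}}{4(2j+1)}\Bigl(\frac1{j^2}+\frac1{(j+1)^2}\Bigr).
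\]
Only odd $j$ contribute, and the trace is a Riemann sum. We obtain
\[
\rho=\frac12\int_0^\infty4t^2f\Bigl(\frac1{4t^3}\Bigr)dt=\frac16\int_0^\infty f(1/\tau)\,d\tau=\frac16 .
\]
The claim now follows from Theorem~\ref{th:mds}(ii).
\end{proof}

\end{document}
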